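\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}

\title{Acceleration and Implicit Low-Rank Regularization\\ in Overparameterized Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Polyak's and Nesterov's methods can accelerate without losing the low-rank bias of gradient descent. A positive semidefinite $n\times n$ matrix of rank $r$ and condition number $\kappa$ is fitted to linear measurements with an unconstrained square factor. We assume a small invertible initialization, a restricted isometry constant of order $r^{-1/2}$ up to logarithmic factors, and a gradual increase of the step size and momentum. Throughout an explicit time window, the $(r+1)$-st singular value of the factor then stays below twice the initialization scale. Without noise, both methods reach error $\epsilon$ in $\widetilde O(\sqrt{r\kappa}+r)$ iterations from $\widetilde O(nr^2)$ Gaussian measurements, where $\widetilde O$ hides powers of $\log(n\kappa/\epsilon)$. With bounded step sizes, gradient descent needs order $\kappa$ iterations, and every momentum schedule with values in $[0,1]$ needs order $\sqrt\kappa$. The proof tracks the matrix logarithm of the fitted matrix.
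\end{abstract}

\section{Introduction}

Gradient methods often solve problems that their loss function does not appear to make solvable. The Burer--Monteiro factorization $X=UU^T$ of a positive semidefinite (PSD) matrix \cite{bm} offers two well-known examples of such \emph{implicit regularization}. In the first, the loss is well behaved only near the signal and on incoherent points, and gradient descent stays there \cite{ma}. In the second, $U$ is square and the measurements are few, so the loss can have global minimizers far from the signal. Gradient descent from a small initialization nevertheless finds the low-rank signal \cite{gun,lmz}.

Maunu and Molina-Fructuoso \cite{mm} asked whether accelerated methods are implicitly regularized in factorized problems. They studied the first example, in Gaussian phase retrieval, where the factor is a vector, the initialization is spectral, and the gain at stake is $\sqrt{\log n}$. We answer their question for the second example. Here the gain is polynomial in the condition number $\kappa$ of the signal, and the algorithm alone is responsible for selecting the right solution.

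Acceleration and low-rank bias pull in different directions. The bias depends on $n-r$ singular values of $U$ remaining tiny while the others grow by many orders of magnitude. To speed up the weakest signal direction, the friction must be so low that the strongest directions are underdamped. Since the measurements are not an exact isometry, any residual in those directions also drives the tiny singular values. We show that this effect stays under control when momentum is introduced gradually.

\subsection{Outline of Contributions}

Our upper bounds concern PSD signals, square factors, small invertible initializations, restricted isometries and early stopping. Assumptions \ref{as:model} and \ref{as:sched} give the precise conditions.
\begin{enumerate}
\item We prove that Polyak's and Nesterov's methods keep the iterates numerically of rank at most $r$, for a class of slowly increasing schedules (Theorem \ref{thm:main}). The methods use no penalty, projection, restart, perturbation or preconditioner. The theorem is deterministic and allows noise.
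\item In the noiseless case, both methods recover the signal in $\widetilde O(\sqrt{r\kappa}+r)$ iterations. The condition number enters the required isometry constant only through a logarithm (Corollary \ref{cor:main}).
\item For bounded step sizes and momentum in $[0,1]$, the dependence $\sqrt\kappa$ is optimal, while gradient descent needs order $\kappa$ iterations (Proposition \ref{prop:lower}).
\end{enumerate}

\subsection{Review of Related Work}

Gunasekar et al.\ \cite{gun} identified the low-rank bias of factorized gradient descent. The closest result to ours is that of Li, Ma and Zhang \cite{lmz}, who proved recovery for a square factor under restricted isometry. St\"oger and Soltanolkotabi \cite{ss} treated random factors of any width at least $r$, and Jin et al.\ \cite{jin} showed that the eigenvalues are learned in order. These works concern gradient descent. They need an isometry constant that is inverse polynomial in $\kappa$, and at least order $\kappa$ iterations. Xu et al.\ \cite{scaled} obtain an iteration count polylogarithmic in $\kappa$ by preconditioning, again with a sample size polynomial in $\kappa$.

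For momentum, Ajayi et al.\ \cite{ajayi} give a local analysis of matrix sensing with a rank-constrained factor. Xu et al.\ \cite{nag} prove acceleration for fully observed rectangular factorization. Zhang and Peyr\'e \cite{zp} obtain linear rates for two-layer linear networks under heavy ball dynamics. In diagonal networks, Papazov, Pesme and Flammarion \cite{ppf} show that the quantity $\eta/(1-\beta)^2$ governs the effect of momentum on the implicit bias. Our schedule condition bounds the same quantity. We know of no earlier result that proves both low-rank selection and an accelerated rate for momentum in overparameterized sensing.

Several of our tools have precedents. Quantum relative entropy is the usual potential for matrix mirror descent \cite{trw,wr}. Factorized gradient flow coincides with a mirror flow for commuting measurements, but not in general, and we use the potential without such an identification. Our energy for Nesterov's method is that of \cite{jnj}. Polyak's method with fixed parameters does not accelerate on all smooth strongly convex functions \cite{gtd}. Our energy for it is of Verlet type and uses a third derivative, as in the convex analysis \cite{verlet}. Momentum schedules of the form $t/(t+p)$ are studied in \cite{sbc}.

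\subsection{Notation}

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order. We write $\varphi'(U)[V]$, $\varphi''(U)[V]$ and $\varphi'''(U)[V]$ for the derivatives of $x\mapsto\varphi(U+xV)$ at zero. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Background}

\subsection{Matrix Sensing}

Let $M\succeq0$ be an $n\times n$ matrix of rank $r$, where $1\le r<n$. We normalize $\|M\|=1$ and set $\kappa=1/\lambda_r(M)$. We observe $y=\cA(M)+\xi\in\mathbb R^m$, where $\cA$ is a linear map on symmetric matrices and $\xi$ is arbitrary noise. The loss is
\[
f(U)=\tfrac14\|\cA(UU^T)-y\|_2^2,\qquad U\in\mathbb R^{n\times n}.
\]
Let $U_0$ be invertible with $\|U_0\|\le\alpha\le1/2$. Fix any two numbers
\[
\Lambda\ge\log\big(n\|U_0^{-1}\|\big),\qquad \nu\ge\|\cA^*\xi\|+\alpha\sqrt n .
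\]
For $U_0=\alpha I$ we can take $\Lambda=\log(n/\alpha)$. The number $\nu$ combines the noise level with the size of the initialization. Below, $c_0$ is a small absolute constant.

\begin{assump}\label{as:model}
For some $\delta\le c_0/(\sqrt r\Lambda^3)$ and all symmetric $G$ of rank at most $2r+1$,
\[
(1-\delta)\|G\|_F^2\le\|\cA(G)\|_2^2\le(1+\delta)\|G\|_F^2 .
\]
\end{assump}

For independent, suitably normalized, symmetric Gaussian sensing matrices, this restricted isometry property holds with high probability once $m\ge Cnr/\delta^2$ \cite{cp}. Thus $m\gtrsim nr^2\Lambda^6$ measurements suffice.

\subsection{Accelerated Methods in Matrix Sensing}

Set $U_{-1}=U_0$ and $V_t=U_t-U_{t-1}$. The methods of Polyak \cite{polyak} and Nesterov \cite{nesterov} are
\begin{align}
U_{t+1}&=U_t+\beta_tV_t-\eta_t\nabla f(U_t),\tag{\sf P}\label{eq:P}\\
U_{t+1}&=U_t+\beta_tV_t-\eta_t\nabla f(U_t+\beta_tV_t).\tag{\sf N}\label{eq:N}
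\end{align}
Momentum multiplies the effective step size by about $1/(1-\beta_t)$. We therefore measure progress by a clock $s_t$, where
\[
h_t=\frac1{1-\beta_t},\qquad s_t=1+\sum_{j<t}\eta_jh_j .
\]

\begin{assump}\label{as:sched}
The sequences $\eta_t>0$ and $\beta_t\in[0,1)$ are nondecreasing. With $q=r\Lambda^4/c_0$, they satisfy
\[
\eta_t\le c_0/\Lambda,\qquad h_{t+1}\le h_t+c_0,\qquad \eta_th_t^2\le s_t/q\qquad\text{for all }t\ge0.
\]
\end{assump}

The method remembers about $h_t$ steps, which span $\eta_th_t^2$ units of the clock. The last condition asks that this memory be a small fraction of the elapsed time. It still allows the clock to grow quadratically. Let $t_0$ be the first index with $q^{-1}(1+1/q)^{t_0}\ge c_0/\Lambda$, and take
\begin{equation}\label{eq:sched}
\eta_t=\min\Big\{\frac{(1+1/q)^t}{q},\frac{c_0}{\Lambda}\Big\},\qquad
\beta_t=\frac{(t-t_0)_+}{(t-t_0)_++3q}.
\end{equation}
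For $t\le t_0$ we have $h_t=1$ and $s_t=(1+1/q)^t$. Afterwards $h_t=1+(t-t_0)/(3q)$, so $h_{t+1}^2-h_t^2\le h_t/q$. Assumption \ref{as:sched} follows by induction, and
\begin{equation}\label{eq:clock}
t_0=O(r\Lambda^5),\qquad s_t\ge\frac{c_0(t-t_0)_+^2}{6q\Lambda}.
\end{equation}
The same computation shows that the constant step $\eta_t=1/q$ with $\beta_t=t/(t+3q)$ is admissible, and then $s_t\ge t^2/(6q^2)$. Either choice of step sizes is also admissible with $\beta_t=0$, which is gradient descent.

\section{Convergence for Accelerated Gradient Methods}

Section \ref{sec:ir} explains the mechanism of regularization. Section \ref{sec:main} states the results and outlines the proof, and Section \ref{sec:disc} discusses consequences and limitations.

\subsection{Implicit Regularization}\label{sec:ir}

For a factor $U$, write
\[
X=UU^T,\qquad D(U)=M-X,\qquad S(U)=\cA^*(y-\cA(X)),\qquad E(U)=S(U)-D(U).
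\]
Then $-\nabla f(U)=S(U)U$, and $E$ is the error due to incomplete and noisy measurements. We follow three kinds of functions of an invertible factor:
\begin{align*}
\varphi_v(U)&=v^T(\log X)\,v\qquad(v\in\ker M,\ \|v\|_2=1),\\
\varphi_0(U)&=\log\tr X^{-1},\\
\Psi(U)&=\tr(M\log M-M\log X-M+X),
\end{align*}
where $0\log0=0$. By the Courant--Fischer theorem,
\begin{equation}\label{eq:CF}
2\log\sigma_{r+1}(U)\le\max_v\varphi_v(U).
\end{equation}
So the functions $\varphi_v$ control the numerical rank. The function $\varphi_0$ ensures that no direction collapses before its turn to grow. The relative entropy $\Psi$ measures progress toward $M$.

The key fact is a sign. For every invertible $U$, whether or not $X$ commutes with $M$,
\[
\varphi_v'(U)\big[(M-X)U\big]\le0 .
\]
Hence only the error $E$ and second-order terms can increase $\varphi_v$. This fact needs no alignment between the eigenspaces of $X$ and $M$. We therefore never have to compare $\|E\|$ with $\lambda_r(M)$, a comparison that would put a power of $\kappa$ into Assumption \ref{as:model}.

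\subsection{Convergence of (\ref{eq:P}) and (\ref{eq:N})}\label{sec:main}

\begin{thm}[Implicit regularization and convergence]\label{thm:main}
There are absolute constants $c_0,C_0>0$ with the following property. Under Assumptions \ref{as:model} and \ref{as:sched}, the iterates of \eqref{eq:P} and of \eqref{eq:N} satisfy, for every $t$ with $\Lambda\nu s_t\le c_0$,
\begin{align}
\sigma_{r+1}(U_t)&\le2\alpha,\label{eq:rank}\\
\|U_tU_t^T-M\|_F&\le C_0\sqrt r\,\Lambda/s_t,\label{eq:slow}\\
\|U_tU_t^T-M\|_F&\le C_0\sqrt r\,\Lambda\nu\qquad\text{if also }s_t\ge C_0\Lambda^2\kappa.\label{eq:fast}
\end{align}
\end{thm}

\begin{cor}[Accelerated recovery]\label{cor:main}
Let $\xi=0$ and $0<\epsilon<1$. Take $U_0=\alpha I$ with $\alpha=(c\epsilon/(n\kappa))^2$ for a small absolute constant $c$, and let $\Lambda=\log(n/\alpha)$. Under Assumption \ref{as:model}, both \eqref{eq:P} and \eqref{eq:N} with the schedule \eqref{eq:sched} satisfy $\|U_TU_T^T-M\|_F\le\epsilon$ at the first $T$ with $s_T\ge C_0\Lambda^2\kappa$. Moreover,
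\[
T=O\big(\sqrt{r\kappa}\,\Lambda^{7/2}+r\Lambda^5\big).
\]
\end{cor}

The next bound shows that the gain over gradient descent is real, and that the exponent of $\kappa$ cannot be lowered by another choice of momentum.

\begin{prop}[Lower bounds]\label{prop:lower}
Let $\cA$ be an isometry, $\xi=0$, and $U_0=\alpha I$ with $2\kappa\alpha^2<1$. Run \eqref{eq:P} or \eqref{eq:N} with arbitrary $\eta_t,\beta_t\in[0,1]$. If $\|U_TU_T^T-M\|<1/(2\kappa)$, then
\[
T\ge\frac{\sqrt\kappa}{18}\log\frac1{2\kappa\alpha^2}.
\]
If in addition all $\beta_t$ vanish, then $T\ge\frac\kappa2\log\frac1{2\kappa\alpha^2}$.
\end{prop}

Complete proofs are in the appendix. Theorem \ref{thm:main} is proved by an induction with three parts.
\begin{enumerate}
\item While the residual is small compared with $1/(\eta_th_t^2)$, the \emph{relative} velocity $V_tU_t^{-1}$ is small. This holds even though the large singular values may be underdamped. The derivatives of $\log X$ in such relative directions are only of order $\Lambda$.
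\item A mechanical energy decreases at every step. If it stayed large over a long window, $\Psi$ would become negative. This gives the rate of decay of the residual.
\item At that rate, the total contribution of $E$ and of the second-order terms to $\varphi_v$ and $\varphi_0$ is a small constant. The iterates thus remain numerically low rank, where restricted isometry applies.
\end{enumerate}

\subsection{Discussion}\label{sec:disc}

Theorem \ref{thm:main} gives a statistical guarantee under early stopping. Suppose $\Lambda\nu\le c_0$, and stop at the last $t$ with $\Lambda\nu s_t\le c_0$. Since $s_{t+1}\le2s_t$, \eqref{eq:slow} bounds the error by $C\sqrt r\Lambda^2\nu$, whatever $\kappa$ is. For Gaussian measurements and noise, and $\alpha\sqrt n\le\|\cA^*\xi\|$, this is the usual minimax rate for low-rank recovery \cite{cp} up to logarithms.

The methods also keep the incremental learning known for gradient descent \cite{jin}. For $1\le j<r$, apply the theorem to a best rank-$j$ approximation $M_j$, treating $\cA(M-M_j)$ as noise. Restricted isometry gives $\|\cA^*\cA(M-M_j)\|\le2\lambda_{j+1}(M)$. Hence
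\[
\sigma_{j+1}(U_t)\le2\alpha\qquad\text{as long as}\qquad\Lambda\big(\nu+2\lambda_{j+1}(M)\big)s_t\le c_0 .
\]

The results have several limitations. We need an invertible factor, whereas \cite{ss} also covers narrow ones. Our condition on $\delta$ involves $\log(1/\alpha)$, so unlike \cite{lmz,ss} we cannot send $\alpha$ to zero for a fixed operator. We do not claim that the dependence on $r$ or the logarithmic powers are optimal. Assumption \ref{as:sched} excludes using $1-\beta\asymp\sqrt{\eta/\kappa}$ from the first step. Finally, the rank-one measurements of \cite{mm} do not satisfy Assumption \ref{as:model}, so our theorem does not contain their setting.

\section{Conclusions}

Under restricted isometry, gradually increased momentum gives a quadratic speedup in the condition number and preserves the low-rank bias of a small square factor. This holds for both Polyak's and Nesterov's methods. A natural next step is to combine the logarithmic potentials used here with an incoherence argument, which would reach overparameterized phase retrieval and matrix completion. Rectangular factorizations also need a new idea, since our sign inequality uses $M\succeq0$.

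\appendix
\section{Proof of Main Theorems}

\subsection{Proof of Theorem \ref{thm:main}}

We choose a large absolute constant $C_*$, and then $c_0$ small in terms of $C_*$. The constants $c,C,c_1,C_1,C_2$ in this proof and its lemmas depend on neither. All time indices lie in the window $\Lambda\nu s_t\le c_0$, which we may assume is nonempty. In particular,
\[
\Lambda\ge1,\qquad e^{-\Lambda}\le\nu\le c_0,\qquad \log s_t\le\Lambda .
\]

\paragraph{The envelope.} Put $B=C_*\sqrt r\Lambda$ and $s_*=C_*\Lambda^2\kappa$, and define
\[
\rho_t=B\max\Big\{\nu,\ \frac1{s_t}\min\big\{1,(s_*/s_t)^\Lambda\big\}\Big\},\qquad\theta_t=\eta_th_t\rho_t .
\]
These will bound the residual and the relative velocity. We have $B\nu\le\rho_t\le B/s_t$. Also $\rho_t\le(s_T/s_t)^{\Lambda+1}\rho_T$ for $t\le T$, and the exponent can be replaced by $1$ if $s_T\le s_*$. Assumption \ref{as:sched} gives
\begin{gather}
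h_t\theta_t\le B/q,\qquad \Lambda\eta_t(1+\rho_t)+\sqrt r\Lambda h_t\theta_t\le\zeta:=3C_*c_0,\label{eq:small}\\
\frac{\rho_{t+1}}{\rho_t}\ge1-(\Lambda+1)\frac{\eta_th_t}{s_t}\ge1-\frac{2\Lambda}{qh_t}\ge1-\frac1{2h_t}.\label{eq:rho}
\end{gather}
We take $c_0$ so small that $\zeta\le1/C_*$.

\paragraph{The energy.} Let $f_*=\|\xi\|_2^2/4$ be the loss at the signal. Set
\begin{align*}
\cE_t&=f(U_t)-f_*-a_t\langle\nabla f(U_t),V_t\rangle+\frac{b_t}{\eta_t}\|V_t\|_F^2&&\text{for \eqref{eq:P}},\\
\cE_t&=f(U_t)-f_*+\frac1{2\eta_t}\|V_t\|_F^2&&\text{for \eqref{eq:N}},
\end{align*}
where $a_t=\frac{\beta_t}{1+\beta_t}\in[0,\frac12]$ and $b_t=\frac{1+\beta_t^2}{2(1+\beta_t)}\in[\frac25,\frac12]$.

Suppose that $\sigma_{r+1}(U_t)\le4\alpha$ and $\eta_t(1+\|U_t\|^2)\le c_1$, where $c_1\le1/9$ is a sufficiently small constant. Lemma \ref{lem:loss}(ii) below and Young's inequality give
\begin{equation}\label{eq:coer}
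cN_t-Cr\nu^2\le\cE_t\le CN_t+Cr\nu^2,\qquad N_t=\|D(U_t)\|_F^2+\|V_t\|_F^2/\eta_t .
\end{equation}
Since $\|D(U_0)\|_F\le2\sqrt r$, this shows $\cE_0\le Cr\le B^2/4$.

\paragraph{The induction.} The hypothesis at time $t$ has three parts:
\begin{enumerate}
\item[(a)] $U_t$ is invertible, $\sigma_{r+1}(U_t)\le2\alpha$, and $\|U_t^{-1}\|_F\le2\|U_0^{-1}\|_F$;
\item[(b)] $\cE_t\le\rho_t^2$;
\item[(c)] $\cE_t\le\cE_0$, $\ \|V_tU_t^{-1}\|\le C_1\theta_t$, and $\eta_t(1+\|U_t\|^2)\le c_1$.
\end{enumerate}
It holds at $t=0$. For a function $\varphi$, write
\[
\cD_t\varphi=\varphi(U_{t+1})-\varphi(U_t)-\beta_t\big(\varphi(U_t)-\varphi(U_{t-1})\big).
\]
The following lemma, which also fixes $C_1$, is proved in Section \ref{app:step}.

\begin{lem}[One step]\label{lem:step}
If (a)--(c) hold at time $t$, then $U_{t+1}$ is invertible and (c) holds at time $t+1$. Moreover,
\begin{align}
\cE_{t+1}&\le\cE_t-\frac{\|V_t\|_F^2}{4\eta_th_t},\label{eq:diss}\\
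0\le\Psi(Y)&\le C\Lambda\min\{\sqrt r\rho_t,\kappa\rho_t^2\}\qquad\text{for }Y\in\{U_t,U_{t+1}\},\label{eq:psib}\\
\cD_t\varphi&\le C\Lambda\eta_t\big((\delta+B/q)\rho_t+\nu\big)\qquad\text{for }\varphi=\varphi_0\text{ and every }\varphi_v,\label{eq:drift}\\
\cD_t\Psi&\le-c\eta_t\cE_t+C\Lambda\|V_t\|_F^2+C\eta_t\rho_t^2/C_*.\label{eq:virial}
\end{align}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (a)--(c) for all $t<T$. Lemma \ref{lem:step} gives (c) at time $T$. To prove (a) and (b), we use the weights
\[
\omega_t=\sum_{j\ge t}\ \prod_{i=t+1}^j\beta_i,\qquad\text{which satisfy}\qquad\omega_t=1+\beta_{t+1}\omega_{t+1},\quad h_t\le\omega_t\le2h_t .
\]
The lower bound holds because $\beta_t$ is nondecreasing. The upper bound follows by induction on the partial sums, since $1+2\beta_{t+1}h_{t+1}=2h_{t+1}-1\le2h_t$.

\emph{Proof of (a).} Let $\varphi$ be $\varphi_0$ or some $\varphi_v$, and let $R_t\ge0$ be the right side of \eqref{eq:drift}. Since $U_{-1}=U_0$, iterating \eqref{eq:drift} gives $\varphi(U_T)-\varphi(U_0)\le\sum_{t<T}\omega_tR_t$. Now
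\[
\sum_{t<T}\eta_th_t\rho_t\le B\sum_{t<T}\frac{s_{t+1}-s_t}{s_t}\le2B\log s_T\le2B\Lambda .
\]
Therefore
\[
\varphi(U_T)-\varphi(U_0)\le C\Lambda\big((\delta+B/q)B\Lambda+\nu s_T\big)\le CC_*^2c_0\le\log4 .
\]
We have $\varphi_v(U_0)\le2\log\alpha$ and $\varphi_0(U)=2\log\|U^{-1}\|_F$. Together with \eqref{eq:CF}, this proves (a).

\emph{Proof of (b).} Write $\rho=\rho_T$. If $s_T\le2$, then $\rho\ge B/2$ and $\cE_T\le\cE_0\le\rho^2$. Let $s_T>2$, and suppose for contradiction that $\cE_T>\rho^2$. Put
\[
\ell=\begin{cases}s_T/2,&s_T\le s_*,\\ s_T/(2\Lambda),&s_T>s_*,\end{cases}
\qquad J=\{t:\ s_T-\ell\le s_t<s_T\}.
\]
For $t\in J$ we have $\rho_t\le4\rho$, so \eqref{eq:diss} and the induction hypothesis give $\rho^2<\cE_t\le16\rho^2$.

In the first case $\ell\rho\ge C_*\sqrt r\Lambda/2$, and in the second $\ell\ge C_*\Lambda\kappa/2$. In either case, \eqref{eq:psib} yields
\[
0\le\Psi(U_t)\le\bar\Psi:=C\ell\rho^2/C_*\qquad(t\in J\cup\{T\}).
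\]
For large $C_*$, \eqref{eq:virial} becomes
\begin{equation}\label{eq:vir2}
\cD_t\Psi\le-c\eta_t\rho^2+C\Lambda\|V_t\|_F^2\qquad(t\in J).
\end{equation}
Let $\Delta_t=\Psi(U_{t+1})-\Psi(U_t)$ and $\Phi_t=\Psi(U_t)+\omega_t\Delta_t$. The recursion for the weights gives $\Phi_t-\Phi_{t-1}=\omega_t\cD_t\Psi$.

Let $J_-$ and $J_+$ be the indices whose clock lies in the first and last third of $[s_T-\ell,s_T)$. Each clock increment is at most $s_T/q\le\ell/12$, so the increments over either set add up to at least $\ell/4$. Since $1/\omega_t\ge(s_{t+1}-s_t)/(2\eta_th_t^2)$,
\[
\sum_{t\in J_\pm}\frac1{\omega_t}\ge\frac{q\ell}{8s_T}\ge1 .
\]
On the other hand, $|\sum_{t\in J_\pm}\Delta_t|\le\bar\Psi$. Hence there are $i\in J_-$ and $j\in J_+$ with $\omega_i\Delta_i\le\bar\Psi$ and $\omega_j\Delta_j\ge-\bar\Psi$. It follows that $\Phi_j-\Phi_i\ge-3\bar\Psi$.

Multiply \eqref{eq:vir2} by $\omega_t$ and sum over $i<t\le j$. As $\eta_th_t$ is nondecreasing, $\sum\omega_t\eta_t\ge s_j-s_i\ge\ell/3$. By \eqref{eq:diss},
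\[
\sum\omega_t\|V_t\|_F^2\le8\sum\eta_th_t^2(\cE_t-\cE_{t+1})\le\frac{128s_T\rho^2}{q}\le\frac{256\Lambda\ell\rho^2}{q}.
\]
After division by $\ell\rho^2$ we obtain $c\le C/C_*+C\Lambda^2/q$. This is false for large $C_*$ and small $c_0$, which proves (b).

The induction is complete. Part (a) gives \eqref{eq:rank}. Part (b) and \eqref{eq:coer} give $\|D(U_t)\|_F\le C\rho_t$, and so \eqref{eq:slow}. If $s_t\ge3s_*$, then $(s_*/s_t)^\Lambda\le e^{-\Lambda}\le\nu$ and $\rho_t=B\nu$. This gives \eqref{eq:fast}.
\end{proof}

\subsection{The Loss and the Potentials}

The first lemma describes $f$ near the factors of rank $r$. We abbreviate $D(U),E(U),S(U)$ to $D,E,S$.

\begin{lem}[The low-rank region]\label{lem:loss}
If $\sigma_{r+1}(U)\le4\alpha$, then:
\begin{enumerate}
\item[(i)] $\|D\|_*\le\sqrt{2r}\|D\|_F+\nu$ and $\|E\|\le\delta\|D\|_F+2\nu$.
\item[(ii)] $\big|f(U)-f_*-\frac14\|D\|_F^2\big|\le\frac18\|D\|_F^2+Cr\nu^2$ and $\|\nabla f(U)\|_F\le C(1+\|U\|)(\|D\|_F+\sqrt r\nu)$.
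\item[(iii)] For $\|V\|_F=1$,
\[
-\|S\|\le f''(U)[V]\le C(1+\|U\|^2)+\|S\|,\qquad|f'''(U)[V]|\le C(1+\|U\|).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By Weyl's inequality, each singular value of $D$ after the first $2r$ is at most $16\alpha^2$. Their sum is at most $16n\alpha^2\le16\nu^2\le\nu$, which gives the bound on $\|D\|_*$. Polarizing Assumption \ref{as:model} against rank-one matrices shows that $\|\cA^*\cA(G)-G\|\le\delta\|G\|_F$ for symmetric $G$ of rank at most $2r$. Apply this to the leading part of $D$ and to each remaining rank-one term. Since $E=\cA^*\cA(D)-D+\cA^*\xi$, part (i) follows.

For (ii), use (i) in the identity $f(U)-f_*-\frac14\|D\|_F^2=\frac14\langle D,E+\cA^*\xi\rangle$, and recall that $\delta\sqrt r\le c_0$. Next, write $U=U'+U''$, where $U'$ is a best rank-$r$ approximation. Then $\|U''\|_F\le4\alpha\sqrt n\le1$. The gradient bound follows from
\[
\|SU\|_F\le\|D\|_F\|U\|+\|E\|(\sqrt r\|U\|+1).
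\]

For (iii), put $G=UV^T+VU^T$. Expanding $f$ gives
\[
f''(U)[V]=\tfrac12\|\cA(G)\|_2^2-\langle S,VV^T\rangle,\qquad f'''(U)[V]=3\langle\cA(G),\cA(VV^T)\rangle .
\]
Restricted isometry in rank one shows that $\cA$ has norm at most $\sqrt2$ with respect to the nuclear norm. So $\|\cA(VV^T)\|_2\le\sqrt2$. The part of $G$ coming from $U'$ has rank at most $2r$, and the part from $U''$ has nuclear norm at most $2$. Hence $\|\cA(G)\|_2\le C(1+\|U\|)$.
\end{proof}

The next lemma is the core of the argument. Its bounds depend on the conditioning of $U$ only through
\[
L(U)=1+\|\log(UU^T)\|.
\]

\begin{lem}[Calculus of the logarithm]\label{lem:log}
Let $U$ be invertible and $L=L(U)$. In the direction $SU=-\nabla f(U)$,
\begin{align}
\varphi_v'(U)[SU]&\le4L\|E\|,\label{eq:d1}\\
\varphi_0'(U)[SU]&\le2\|E\|+2n\lambda_n(X),\label{eq:d2}\\
\Psi'(U)[SU]&\le-2\|D\|_F^2+4L\|D\|_*\|E\|.\label{eq:d3}
\end{align}
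For every matrix $K$, not necessarily symmetric,
\begin{gather}
|\varphi_v''(U)[KU]|\le16L\|K\|^2,\qquad|\varphi_0''(U)[KU]|\le10\|K\|^2,\label{eq:d4}\\
|\Psi''(U)[KU]|\le4L\|KU\|_F^2+16L\|D\|_*\|K\|^2.\label{eq:d5}
\end{gather}
\end{lem}

\begin{proof}
Let $H=\log X$, and let dots denote derivatives along the line $U+xKU$ at $x=0$. Then $\dot X=KX+XK^T$ and $\ddot X=2KXK^T$. For $z>0$ put
\[
G=(X+zI)^{-1},\qquad P=zG,\qquad Q=XG=I-P .
\]
Both $P$ and $Q$ lie between $0$ and $I$. Splitting the integral at $\lambda_n(X)$ and $\lambda_1(X)$ gives
\begin{equation}\label{eq:PQ}
\int_0^\infty\|P\|\,\|Q\|\,\frac{dz}z\le2+\log\frac{\lambda_1(X)}{\lambda_n(X)}\le2L .
\end{equation}
Differentiate $H=\int_0^\infty\big((1+z)^{-1}I-G\big)dz$ twice, and use $X-XGX=zQ$. This gives
\begin{align*}
\dot H&=\int_0^\infty G\dot XG\,dz=\int_0^\infty(PKQ+QK^TP)\frac{dz}z=:W(K),\\
\ddot H&=\int_0^\infty\big(G\ddot XG-2G\dot XG\dot XG\big)dz\\
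&=2\int_0^\infty\big(PKQK^TP-PKQKQ-QK^TQK^TP-QK^TPKQ\big)\frac{dz}z .
\end{align*}
Every term contains both $P$ and $Q$. By \eqref{eq:PQ},
\begin{equation}\label{eq:W}
\|W(K)\|\le4L\|K\|,\qquad\|\ddot H\|\le16L\|K\|^2 .
\end{equation}
In an eigenbasis of $X$, with eigenvalues $x_i$, we have
\[
\dot H_{ij}=\frac{w_{ij}\dot X_{ij}}{x_i+x_j},\qquad w_{ij}=(x_i+x_j)\frac{\log x_i-\log x_j}{x_i-x_j},
\]
with $w_{ij}=2$ when $x_i=x_j$. If $u=|\log(x_i/x_j)|$, then $w_{ij}=u\coth(u/2)\in[2,2+u]$. Thus $2\le w_{ij}\le2L$. For symmetric $K$ the formula reads $W(K)_{ij}=w_{ij}K_{ij}$. In particular, $W(X)=2X$.

\emph{The functions $\varphi_v$.} Since $Mv=0$ and $M\succeq0$,
\[
v^TPMQv=v^TPM(I-P)v=-v^TPMPv\le0 .
\]
Hence $v^TW(M)v\le0$. Now $W(S)=W(M)-2X+W(E)$, so \eqref{eq:W} gives \eqref{eq:d1}. It also gives the first bound in \eqref{eq:d4}.

\emph{The function $\varphi_0$.} The first two derivatives of $U^{-1}$ are $-U^{-1}K$ and $2U^{-1}K^2$. So $F=\|U^{-1}\|_F^2$ satisfies $|\dot F|\le2\|K\|F$ and $|\ddot F|\le6\|K\|^2F$. This gives the second bound in \eqref{eq:d4}. For $K=S=M-X+E$,
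\[
\dot\varphi_0=-\frac{2\langle X^{-1},S\rangle}{\tr X^{-1}}\le\frac{2n}{\tr X^{-1}}+2\|E\|,
\]
which implies \eqref{eq:d2}.

\emph{The function $\Psi$.} Since $\tr\dot X=\langle X,\dot H\rangle$ at every invertible point of the line,
\[
\dot\Psi=-\langle D,\dot H\rangle,\qquad\ddot\Psi=\langle\dot X,\dot H\rangle-\langle D,\ddot H\rangle .
\]
We have $\langle D,W(D)\rangle\ge2\|D\|_F^2$, so \eqref{eq:W} gives \eqref{eq:d3}. By the Cauchy--Schwarz inequality,
\[
\dot X_{ij}^2=(K_{ij}x_j+K_{ji}x_i)^2\le(x_i+x_j)(K_{ij}^2x_j+K_{ji}^2x_i).
\]
Therefore $0\le\langle\dot X,\dot H\rangle\le4L\|KU\|_F^2$, and \eqref{eq:d5} follows.
\end{proof}

\begin{lem}[Size of the entropy]\label{lem:ent}
If $U$ is invertible and $\sigma_{r+1}(U)\le4\alpha$, then
\[
0\le\Psi(U)\le CL(U)\big(\min\{\sqrt r\|D\|_F,\ \kappa\|D\|_F^2\}+\nu^2\big).
\]
\end{lem}

\begin{proof}
Let $\mu_i$ and $x_j$ be the ordered eigenvalues of $M$ and $X$. Let $\pi_{ij}$ be the squared inner products between corresponding orthonormal eigenvectors. The matrix $\pi$ is doubly stochastic, and
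\[
\Psi(U)=\sum_{i,j}\pi_{ij}\psi(\mu_i,x_j),\qquad\|D\|_F^2=\sum_{i,j}\pi_{ij}(\mu_i-x_j)^2,
\]
where $\psi(\mu,x)=\mu\log(\mu/x)-\mu+x\ge0$. Use $\psi\le(\mu-x)^2/x$ when $x\ge\mu/2$, and $\psi\le\mu L(U)$ otherwise. This gives
\[
\Psi(U)\le6L(U)\,\Sigma,\qquad\Sigma=\sum_{i,j}\pi_{ij}\frac{(\mu_i-x_j)^2}{\mu_i+x_j}.
\]
The pairs with $i,j>r$ contribute at most $\sum_{j>r}x_j\le16\nu^2$ to $\Sigma$. The other pairs have total weight at most $2r$, and each fraction is at most $|\mu_i-x_j|$. They therefore contribute at most $\sqrt{2r}\|D\|_F$.

For the other bound, the fraction is at most $\kappa(\mu_i-x_j)^2$ when $i\le r$. When $i>r\ge j$, it equals $x_j\le\kappa x_j^2+1/\kappa$. It remains to sum the terms $1/\kappa$. By double stochasticity,
\[
\frac1\kappa\sum_{i>r\ge j}\pi_{ij}=\frac1\kappa\sum_{i\le r<j}\pi_{ij}\le\sum_{i\le r<j}\pi_{ij}\big(4\kappa(\mu_i-x_j)^2+2x_j\big)\le4\kappa\|D\|_F^2+32\nu^2 .
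\]
The first inequality holds because $x_j\ge1/(2\kappa)$ or $\mu_i-x_j\ge1/(2\kappa)$ for each such pair.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

We drop the index $t$ from $\eta,\beta,h,\rho,\theta$. Let $Z=U_t$ for \eqref{eq:P} and $Z=U_t+\beta V_t$ for \eqref{eq:N}. In both cases
\begin{equation}\label{eq:upd}
V_{t+1}=\beta V_t+\eta S(Z)Z .
\end{equation}

\paragraph{The relative velocity.} By \eqref{eq:coer} and the hypothesis,
\[
\|D(U_t)\|_F\le C\min\{\rho,\sqrt r\},\qquad\|V_t\|_F\le C\sqrt\eta\,\rho .
\]
Also $\|U_t\|^2\le1+\|D(U_t)\|_F$. Call $Y$ \emph{near} if $Y=(I+K)U_t$ with $\|K\|\le1/4$. By (a) and (c), every near $Y$ is invertible and satisfies
\begin{equation}\label{eq:near}
\begin{gathered}
\sigma_{r+1}(Y)\le4\alpha,\qquad L(Y)\le C\Lambda,\qquad\|Y\|^2\le C(1+\rho),\\
\|D(Y)-D(U_t)\|_F\le3\|U_t\|\,\|Y-U_t\|_F\le\|Y-U_t\|_F/\sqrt\eta .
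\end{gathered}
\end{equation}
By \eqref{eq:small} we may assume $C_1\theta\le1/(4h)$, so $Z$ is near. Thus $\|D(Z)\|_F\le C\rho$. Lemma \ref{lem:loss}(i) gives $\|S(Z)\|\le C_2\rho$, with $C_2$ independent of $C_1$. We set $C_1=8C_2$. By \eqref{eq:upd}, the matrix $F=V_{t+1}U_t^{-1}$ satisfies
\[
\|F\|\le\beta C_1\theta+2C_2\eta\rho=C_1\theta\Big(1-\frac3{4h}\Big)\le\frac1{4h}.
\]
So $U_{t+1}=(I+F)U_t$ is near. By \eqref{eq:rho} and the monotonicity of $\eta_th_t$,
\begin{equation}\label{eq:K}
\|V_{t+1}U_{t+1}^{-1}\|\le\frac{\|F\|}{1-\|F\|}\le C_1\theta\Big(1-\frac1{2h}\Big)\le C_1\theta_{t+1}.
\end{equation}
Lemma \ref{lem:loss}(ii), \eqref{eq:small} and \eqref{eq:upd} also give
\begin{equation}\label{eq:V}
\|V_{t+1}\|_F^2\le2\|V_t\|_F^2+C\eta^2(1+\rho)\rho^2\le2\|V_t\|_F^2+C\zeta\eta\rho^2/\Lambda\le C\eta\rho^2 .
\end{equation}

Let $\mathcal T$ be the convex hull of $U_{t-1},U_t,Z,U_{t+1}$. Each of its points has the form $(I+K)U_t$ with $\|K\|\le C_1\theta$, and is therefore near. For $Y,Y',Y''\in\mathcal T$, \eqref{eq:near}, \eqref{eq:V} and Lemma \ref{lem:loss}(i) give
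\begin{equation}\label{eq:hull}
\begin{gathered}
\|D(Y)\|_F+\|S(Y)\|\le C\rho,\qquad\|D(Y)\|_*\le C\sqrt r\rho,\qquad\|E(Y)\|\le C(\delta\rho+\nu),\\
\|(Y'-Y'')Y^{-1}\|\le C\theta,\qquad\|Y'-Y''\|_F^2\le C\|V_t\|_F^2+C\zeta\eta\rho^2/\Lambda .
\end{gathered}
\end{equation}
Since $\nu\le\min\{1,\rho\}$, Lemma \ref{lem:ent} now proves \eqref{eq:psib}. Since $\rho\le2\rho_{t+1}$, we also have
\begin{equation}\label{eq:c1}
\eta_{t+1}(1+\|U_{t+1}\|^2)\le C\eta_{t+1}(1+\rho_{t+1})\le C\zeta\le c_1 .
\end{equation}
Finally, Lemma \ref{lem:loss}(iii) and \eqref{eq:small} show that for $Y\in\mathcal T$ and $\|V\|_F=1$,
\begin{equation}\label{eq:f}
-C\rho\le f''(Y)[V]\le C\zeta/\eta,\qquad|f'''(Y)[V]|\le C/\sqrt\eta .
\end{equation}

\paragraph{Dissipation for Polyak's method.} Let $g=\nabla f(U_t)$ and $g^+=\nabla f(U_{t+1})$. The trapezoid rule, \eqref{eq:V} and \eqref{eq:f} give
\[
f(U_{t+1})-f(U_t)=\tfrac12\langle g+g^+,V_{t+1}\rangle+\tau,\qquad|\tau|\le C\rho\|V_{t+1}\|_F^2 .
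\]
Since $\eta g=\beta V_t-V_{t+1}$, the definitions of $a_t$ and $b_t$ yield the identity
\[
\big\langle g,(1-a_t)V_{t+1}+a_tV_t\big\rangle+\frac{b_t}\eta\big(\|V_{t+1}\|_F^2-\|V_t\|_F^2\big)=-\frac\Gamma2,\qquad\Gamma=\frac{\|V_t\|_F^2+\|V_{t+1}\|_F^2}{\eta h}.
\]
Using $\eta_{t+1}\ge\eta$, we obtain
\begin{align*}
\cE_{t+1}-\cE_t\le{}&-\Gamma/2+\tau+(\tfrac12-a_{t+1})\langle g^+-g,V_{t+1}\rangle\\
&+(a_t-a_{t+1})\langle g,V_{t+1}\rangle+\frac{b_{t+1}-b_t}\eta\|V_{t+1}\|_F^2 .
\end{align*}
Here $|\tau|\le C\theta\Gamma\le C\zeta\Gamma$. Since $0\le\frac12-a_{t+1}\le\frac1{2h}$, the next term is at most $C\zeta\Gamma$ by \eqref{eq:f}. Both $|a_{t+1}-a_t|$ and $|b_{t+1}-b_t|$ are at most $\beta_{t+1}-\beta_t\le c_0/h$, so the last two terms are at most $Cc_0\Gamma$. Hence $\cE_{t+1}-\cE_t\le-\Gamma/4$, which proves \eqref{eq:diss}.

\paragraph{Dissipation for Nesterov's method.} Let $g=\nabla f(Z)$. The two bounds on $f''$ in \eqref{eq:f} give
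\[
f(U_{t+1})\le f(Z)-\frac\eta2\|g\|_F^2,\qquad f(Z)\le f(U_t)+\beta\langle g,V_t\rangle+C\rho\|V_t\|_F^2 .
\]
Add these to the identity
\[
\frac{\|V_{t+1}\|_F^2}{2\eta}=\frac{\beta^2\|V_t\|_F^2}{2\eta}-\beta\langle g,V_t\rangle+\frac\eta2\|g\|_F^2 .
\]
Since $\eta_{t+1}\ge\eta$ and $1-\beta^2\ge1/h$, we get $\cE_{t+1}-\cE_t\le-(1-C\theta)\|V_t\|_F^2/(2\eta h)$. This proves \eqref{eq:diss} for \eqref{eq:N}.

For both methods, \eqref{eq:diss}, \eqref{eq:K} and \eqref{eq:c1} establish (c) at time $t+1$.

\paragraph{The potentials.} Expand the three values $\varphi(U_{t-1}),\varphi(U_t),\varphi(U_{t+1})$ in $\cD_t\varphi$ around $Z$. The constant terms cancel, and by \eqref{eq:upd},
\[
\cD_t\varphi\le\eta\,\varphi'(Z)[S(Z)Z]+2\sup_{Y,Y'\in\mathcal T}\big|\varphi''(Y)[Y'-Z]\big| .
\]
We bound the right side by Lemma \ref{lem:log} with $K=(Y'-Z)Y^{-1}$, together with \eqref{eq:near} and \eqref{eq:hull}. Note that $n\lambda_n(ZZ^T)\le16n\alpha^2\le\nu$, because $r<n$. For $\varphi_0$ and each $\varphi_v$ we obtain
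\[
\cD_t\varphi\le C\Lambda\big(\eta(\delta\rho+\nu)+\theta^2\big).
\]
Since $\theta^2=\eta\rho\cdot h\theta\le\eta\rho B/q$, this is \eqref{eq:drift}. For $\Psi$ we obtain
\[
\cD_t\Psi\le-2\eta\|D(Z)\|_F^2+C\Lambda\|V_t\|_F^2+C\eta\Lambda\sqrt r\rho(\delta\rho+\nu)+C\zeta\eta\rho^2+C\Lambda\sqrt r\rho\,\theta^2 .
\]
We have $\Lambda\sqrt r\delta\le c_0$, $\ \Lambda\sqrt r\nu\le\rho/C_*$ and $\Lambda\sqrt r\theta^2\le\zeta\eta\rho$. So the last three terms are at most $C\eta\rho^2/C_*$. By \eqref{eq:near} and \eqref{eq:coer},
\[
\|D(Z)\|_F^2\ge\tfrac12\|D(U_t)\|_F^2-\|V_t\|_F^2/\eta\ge c\,\cE_t-C\|V_t\|_F^2/\eta-Cr\nu^2 .
\]
As $r\nu^2\le\rho^2/C_*$, this proves \eqref{eq:virial} and the lemma.\qed

\subsection{Proofs of Corollary \ref{cor:main} and Proposition \ref{prop:lower}}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Take $\nu=\alpha\sqrt n$ and put $x=n\kappa/(c\epsilon)$. Then $\Lambda\le3\log x$, so
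\[
\alpha n\kappa\Lambda^3\le27c\epsilon\,\frac{\log^3x}{x}\le Cc\epsilon .
\]
The clock at most doubles in one step, so $s_T\le2C_0\Lambda^2\kappa$. For small $c$ it follows that $\Lambda\nu s_T\le c_0$ and $C_0\sqrt r\Lambda\nu\le\epsilon$. The error bound is now \eqref{eq:fast}, and the bound on $T$ follows from \eqref{eq:clock}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Here $S=D$, so the iterates are diagonal in an eigenbasis of $M$. The entry belonging to the eigenvalue $1/\kappa$ satisfies
\[
u_{t+1}=u_t+\beta_t(u_t-u_{t-1})+\eta_t(\kappa^{-1}-z_t^2)z_t,\qquad u_{-1}=u_0=\alpha,
\]
where $z_t$ is $u_t$ or $u_t+\beta_t(u_t-u_{t-1})$. The stated accuracy requires $u_T^2>1/(2\kappa)$. Let $T'\le T$ be the first index with this property.

For $t<T'$ we have $|z_t|\le3/\sqrt{2\kappa}$, and hence $|\kappa^{-1}-z_t^2|\le4/\kappa$. Put $p_t=|u_t|+\sqrt\kappa\,|u_t-u_{t-1}|$, so that $|z_t|\le p_t$. Then
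\[
p_{t+1}\le|u_t|+(1+\sqrt\kappa)\big(|u_t-u_{t-1}|+4p_t/\kappa\big)\le(1+9/\sqrt\kappa)\,p_t .
\]
Thus $(2\kappa)^{-1/2}\le\alpha\exp(9T'/\sqrt\kappa)$, which is the first claim. Without momentum, $0<u_{t+1}\le(1+1/\kappa)u_t$ for $t<T'$, which gives the second.
\end{proof}

\end{document}
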